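# The Exact Cost of Genealogical Searching

Claude

*Autonomous unpublished manuscript*

***Abstract*— A genealogical search estimates the present state of a system from noisy records of its past and a model of its dynamics. We determine how its best worst-case accuracy in high dimension depends on the computation it is allowed. The dynamics are nonlinear but stable: no perturbation is ever magnified by more than a factor $L$. With unit noise and $e^{\gamma d}$ model evaluations in dimension $d$, the optimal long-run mean squared error is exactly $\max\{0,1-e^{2\gamma}/L^2\}$. With subexponentially many evaluations, a convex combination of forecast and record is optimal at every depth and every level of model error. If one-way functions exist, it remains optimal among polynomial-time algorithms that can read the model's source code.**

## I. INTRODUCTION

Let $a_t,\dots,a_1,a_0\in\mathbb R^d$ be the successive states of a system, with $a_0$ the present one. We are given maps $g_k$ such that $a_k\approx g_k(a_{k+1})$, together with noisy records $y_k=a_k+\nu_k$. Chazelle and Karntikoon [3] call such data a *lineage*, and the recovery of $a_0$ a *genealogical search (GS)*. They study the rule

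$$\hat a_t=y_t,\qquad \hat a_k=q_k\,g_k(\hat a_{k+1})+(1-q_k)\,y_k, \tag{1}$$

and bound the *depth* $t$ that it needs in several linear models. They also propose infeasibility of a GS as a way to formalize which goals are out of reach with given tools. This calls for limits that apply to nonlinear maps and to all algorithms. We find such limits and show that they are attained.

Chaos is a known obstruction to state recovery [12], so we rule it out. A lineage is *$L$-stable* if every composition $g_i\circ g_{i+1}\circ\cdots\circ g_j$, however long, is $L$-Lipschitz. We scale the noise to unit variance and measure squared errors per coordinate. If the maps are affine and exact, averaging the forecasts made from $y_1,\dots,y_t$ gives an error of at most $L^2/t$. For nonlinear maps the records still hold enough information, but extracting it has a price.

1) **Efficient searches:** No search that evaluates the maps $e^{o(d)}$ times improves on (1), at any depth. If the model errs by at most $\varepsilon$ per step, such searches can guarantee an error bounded strictly below $\rho\in(0,1)$ if and only if
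$$L+\frac{\varepsilon}{\sqrt\rho}<\frac1{\sqrt{1-\rho}}. \tag{2}$$
Even a perfect model leaves an error of $1-L^{-2}$ (Section II).

2) **The price of accuracy:** With a perfect model and $N=e^{\gamma d}$ evaluations, the optimal long-run error is
$$\max\Big\{0,\;1-\frac{N^{2/d}}{L^2}\Big\}.$$
Removing all the noise thus costs $L^{d}$ evaluations, to exponential order. With $(3L)^d$ evaluations, depth $O(L^2\ln(3L)/\rho)$ suffices for error $\rho$ (Section III).

3) **Explicit models:** Suppose that the maps are polynomial-time programs, which the search may inspect. If one-way functions exist, no polynomial-time search improves on (1), so the boundary (2) is unchanged (Section IV).

4) **Partial observations:** When only linear measurements of the state are recorded, the matrix version of (1) is optimal among searches with subexponentially many evaluations (Section V).

For $L>1$, the lower bounds in the first three items hold even for time-invariant systems.

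### Discussion

Rule (1) is a nonlinear observer of the type known in data assimilation as 3DVAR. Upper bounds on its error are standard [2], [19], and we claim no novelty for ours. Our contributions are the matching lower bounds and the search that attains the tradeoff in item 2. The value $1-L^{-2}$ is familiar as the steady-state Kalman error for the unstable map $x\mapsto Lx$. For an efficient search, then, a bounded magnification by $L$ can be as harmful as growth by $L$ at every step.

The classical curse of dimensionality in filtering concerns particle methods [1], [21], and spatial structure can remove it [17]. Our lower bounds apply to every algorithm. Cryptographic hardness is known for predicting an *unknown* dynamical system [5], for posterior sampling [7], and for robust classification [4]. In our setting the model is known, it is stable, and every coordinate is observed. Moreover, hardness begins precisely at the error achieved by a simple algorithm.

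We borrow several techniques. Hiding random directions from an oracle is a staple of optimization lower bounds in the tradition of [15]. The search of Section III combines covering and simulation, as in [13], with elimination in the spirit of the halving algorithm [14]. Section IV uses wiretap coding [22], soft covering [9], secret sharing [20], and list decoding [8]. Its chain of keys resembles a leakage-resilient stream cipher [6], and programs that release a secret only near a hidden point appear in [11]. The saddle point in Section V is of the kind used by Pinsker [16].

All of our lower bounds are worst-case statements about maps and initial states, for large $d$. They do not preclude better results under further assumptions on either.

## II. EFFICIENT SEARCHES

We first treat the model as a simulator, which can be run from any state but cannot be inspected.

### A. The Model

We normalize the Euclidean structure of $\mathbb R^d$ by $\langle x,x'\rangle=\frac1d\sum_i x_ix_i'$ and $|x|^2=\langle x,x\rangle$. Unit vectors, balls, and distances refer to this norm. We write $z_+=\max\{z,0\}$.

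Fix $L\ge1$ and $\varepsilon\ge0$. A lineage of depth $t$ consists of maps $g_0,\dots,g_{t-1}:\mathbb R^d\to\mathbb R^d$ and states $a_0,\dots,a_t$ with
$$|a_k-g_k(a_{k+1})|\le\varepsilon .$$
The records are $y_k=a_k+\nu_k$, where the $\nu_k\sim\mathcal N(0,\mathbb I)$ are independent of each other and of the lineage.

A *search with budget $N$* is a randomized algorithm that knows $d,t,L,\varepsilon$, reads the records, and makes at most $N$ adaptive queries $(k,x)\mapsto g_k(x)$. All other computation is free. The depth $\mathbb D_\rho$ is the least $t$ at which some search within budget ensures $\mathbb E|\hat a_0-a_0|^2\le\rho$ on every $L$-stable lineage.

Put $\Phi(P)=P/(1+P)$ and define
$$E_0=1,\qquad P_{j+1}=\big(L\sqrt{E_j}+\varepsilon\big)^2,\qquad E_{j+1}=\Phi(P_{j+1}). \tag{3}$$

### B. The Optimal Error at Each Depth

**Theorem 2.1.** *(i) With the weights $q_k=1/(1+P_{t-k})$, rule (1) satisfies $\mathbb E|\hat a_0-a_0|^2\le E_t$ on every $L$-stable lineage.*

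*(ii) For any $\delta>0$ there is $c>0$ with the following property. For all large $d$ and all $t\le e^{cd}$, there is a random $L$-stable lineage on which every search with budget $e^{cd}$ satisfies*
$$|\hat a_0-a_0|^2\ge E_t-\delta$$
*with probability at least $1-e^{-cd}$.*

The map $E_j\mapsto E_{j+1}$ is increasing and $E_1<E_0$, so $E_t$ decreases to a fixed point. This map sends $\rho\in(0,1)$ strictly below $\rho$ exactly when (2) holds, and (2) remains true as $\rho$ increases. Hence $\lim E_t<\rho$ is equivalent to (2).

For $\varepsilon=0$ we get $1/E_t=\sum_{k=0}^tL^{-2k}$. This is the precision formula of [3, Lemma 2.2] for a scalar map of slope $L$.

*Proof of Theorem 2.1(i).* Suppose that $\mathbb E|\hat a_{k+1}-a_{k+1}|^2\le E_{t-k-1}$. By Minkowski's inequality, the forecast $g_k(\hat a_{k+1})$ has mean squared error at most $P_{t-k}$. It is independent of $\nu_k$, so
$$\mathbb E|\hat a_k-a_k|^2\le q_k^2P_{t-k}+(1-q_k)^2=E_{t-k}.\qquad\square$$

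For the lower bound, we build maps that vanish outside a cone around the true state. The cone is slightly too narrow to be located from one record. Given a unit vector $u$ and $0<\theta<\pi/2$, let
$$K(u,\theta)=\{x:\langle x,u\rangle>|x|\cos\theta\},$$
and let $\psi_{u,\theta}(x)$ be the distance from $x$ to the complement of $K(u,\theta)$. This function is 1-Lipschitz, and
$$\psi_{u,\theta}(x)=|x|\,\big(\sin(\theta-\angle(x,u))\big)_+ . \tag{4}$$
In particular, every point outside the cone is at distance at least $r\sin\theta$ from $ru$, for $r>0$.

**Lemma 2.2.** *Fix $r>0$, $\gamma\ge0$, and $\theta$ with $e^\gamma\sqrt{1+r^2}\,\sin\theta<1$. Let $u$ be a uniformly random unit vector and $y=ru+\nu$. Let $X$ be a set of at most $e^{\gamma d}$ points, determined by $y$ and by random variables independent of $(u,\nu)$. Then $X$ meets $K(u,\theta)$ with probability $e^{-\Omega(d)}$.*

*Proof.* Let $p_a$ and $p$ be the densities of $\mathcal N(a,\mathbb I)$ and $\mathcal N(0,(1+r^2)\mathbb I)$, and put $C=\frac12\ln(1+r^2)$. If $|a|=r$ and $y=a+\nu$, then
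$$\frac1d\ln\frac{p_a(y)}{p(y)}=C+\frac{2\langle a,\nu\rangle+r^2(1-|\nu|^2)}{2(1+r^2)}.$$
The Gaussian and chi-square tail bounds give, for any fixed $\alpha>0$,
$$\mathbb P\big[\,p_a(y)>e^{(C+\alpha)d}p(y)\,\big]\le e^{-\Omega(d)}. \tag{5}$$

A fixed $x\neq0$ lies in $K(u,\theta)$ with probability
$$\int_0^\theta\sin^{d-2}\phi\,d\phi\Big/\int_0^\pi\sin^{d-2}\phi\,d\phi\;\le\;\sin^{d-1}\theta, \tag{6}$$
as the substitution $\sin\phi=\sin\theta\sin\phi'$ in the numerator shows.

Outside the event in (5), the law of $(u,y)$ is at most $e^{(C+\alpha)d}$ times the law under which $y\sim p$ is independent of $u$. The probability in the lemma is therefore at most
$$e^{-\Omega(d)}+e^{(C+\alpha+\gamma)d}\sin^{d-1}\theta .$$
This is $e^{-\Omega(d)}$ for small $\alpha$. $\square$

**Lemma 2.3.** *Suppose that the radii $0<r_0\le\cdots\le r_t$ and the angles $\theta_k\in(0,\pi/2)$ satisfy*
$$r_k\le L\,r_{k+1}\sin\theta_{k+1}+\varepsilon\qquad(0\le k<t). \tag{7}$$
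*Let $u_k$ be unit vectors, and let $\psi_k\ge0$ be 1-Lipschitz functions with $\psi_k(\lambda u_k)=\lambda\sin\theta_k$ for all $\lambda\ge0$. Then the following lineage is $L$-stable:*
$$a_k=r_ku_k,\qquad g_k(x)=\frac{(r_k-\varepsilon)_+}{r_{k+1}\sin\theta_{k+1}}\;\psi_{k+1}(x)\,u_k . \tag{8}$$

*Proof.* The point $g_k(a_{k+1})=(r_k-\varepsilon)_+u_k$ is within $\varepsilon$ of $a_k$. By (7), $g_k$ is $L$-Lipschitz, and its image lies on the ray through $u_k$. On that ray, $g_{k-1}$ is a linear map into the next ray, with ratio $(r_{k-1}-\varepsilon)_+/r_k\le1$. Thus only the first map applied in a composition can increase distances. $\square$

**Lemma 2.4.** *For any $\delta\in(0,1)$ there are an integer $m$ and a rational $\eta\in(0,1)$ with the following property. Whenever $E_t>\delta$, there are radii $r_0\le\cdots\le r_t$ in $\{\frac1m,\frac2m,\dots,m\}$ such that, with*
$$\sin\theta_k=\eta\big/\sqrt{1+r_k^2},$$
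*condition (7) holds and $(r_0\sin\theta_0)^2\ge E_t-\delta$.*

*Proof.* Put $\kappa=1-\delta$ and $r_t=m$. For $k<t$, let $r_k$ be $\sqrt{\kappa P_{t-k}}$ rounded down to a multiple of $1/m$. The numbers $P_1\ge\cdots\ge P_t$ lie in the compact interval $[\delta,(L+\varepsilon)^2]$, on which $\Phi(\kappa P)>\kappa\Phi(P)$. Also, $\Phi(m^2)\to1$ as $m\to\infty$. So we can choose $m$ large and $\eta$ close to 1, independently of $t$, such that the radii are ordered and
$$(r_k\sin\theta_k)^2=\eta^2\Phi(r_k^2)\ge\kappa E_{t-k}\qquad(0\le k\le t).$$
The case $k=0$ gives the last claim. Condition (7) follows from
$$r_k\le\sqrt\kappa\,\big(L\sqrt{E_{t-k-1}}+\varepsilon\big)\le Lr_{k+1}\sin\theta_{k+1}+\varepsilon.\qquad\square$$

*Proof of Theorem 2.1(ii).* We may assume that $E_t>\delta$. Take the lineage (8) with the parameters of Lemma 2.4, independent uniform $u_k$, and $\psi_k=\psi_{u_k,\theta_k}$. Fix $\gamma>0$ with $e^\gamma\eta<1$.

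Define the *blank run* of the search as its execution on the true records with every query answered by $0$. Let $X$ consist of the query points and the output of this run. For each $k$, the set $X$ is determined by $y_k$ and by variables independent of $(u_k,\nu_k)$. The radii range over a fixed finite set. Hence, for small $c$, Lemma 2.2 shows that $X$ misses all the cones $K(u_k,\theta_k)$ with probability
$$1-(t+1)e^{-\Omega(d)}\ge1-e^{-cd}.$$
In that event all the zero answers were correct, so the true run coincides with the blank run. Its output lies outside $K(u_0,\theta_0)$, hence at distance at least $r_0\sin\theta_0$ from $a_0$. $\square$

### C. Time-Invariant Lineages

If $L>1$, a clock coordinate turns (8) into the iteration of a single map. Write $g_k=\varphi_k u_k$, and set $\varphi_k=0$ for $k\notin[0,t-1]$. Give the pair $(x,\tau)$ the squared norm $|x|^2+\tau^2$. Up to a factor $1+1/d$, this is the squared norm of $(x,\sqrt d\,\tau)\in\mathbb R^{d+1}$.

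Choose an integer $\Delta\ge 2r_t/\sqrt{L^2-1}$, and put $\omega(\tau)=\sqrt{L^2-1}\;\mathrm{dist}(\tau,\frac\Delta2+\Delta\mathbb Z)$. On the slab $|\tau-(k+1)\Delta|\le\Delta/2$, define
$$g(x,\tau)=\big(\min\{\varphi_k(x),\omega(\tau)\}\,u_k,\;\tau-\Delta\big).$$
The states are $(a_k,k\Delta)$.

Since $\varphi_{k-1}(\lambda u_k)\le\lambda$ and $\omega$ has period $\Delta$, the cap $\omega$ has no effect after the first step. On each slab, the first component of any iterate of $g$ is thus $\min\{\varphi_k,\omega\}$ times a fixed vector of norm at most 1. Two points of a slab are therefore sent to squared distance at most
$$\max\big\{L^2|x-x'|^2,\,(L^2-1)(\tau-\tau')^2\big\}+(\tau-\tau')^2 .$$
So the iterates are $L$-Lipschitz on each slab. They are continuous across slab boundaries, where $\omega=0$, and hence $L$-Lipschitz everywhere.

A query to $g$ costs at most one query to some $g_k$, and the records of the clock can be simulated. Our lower bounds for the lineages (8) therefore carry over to $g$.

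## III. THE PRICE OF ACCURACY

With exponentially many evaluations, a search can follow many candidate histories at once. We show that a budget of $e^{\gamma d}$ has precisely the effect of replacing $L$ by $Le^{-\gamma}$ in the limiting error.

### A. The Model

In this section $\varepsilon=0$. A *filter* is a search that outputs each $\hat a_k$ after reading only $y_t,\dots,y_k$. Its optimal average error is
$$\mathcal E(d,t,N)=\inf\,\sup\;\frac1{t+1}\sum_{k=0}^t\mathbb E|\hat a_k-a_k|^2,$$
where the infimum is over filters with budget $N$ and the supremum is over $L$-stable lineages.

### B. Trading Computation for Accuracy

**Theorem 3.1.** *Fix $L\ge1$ and $\gamma,\delta_0>0$. For all large $t$, and all $d$ large enough given $t$,*
$$\Big|\,\mathcal E(d,t,e^{\gamma d})-\big(1-e^{2\gamma}/L^2\big)_+\Big|\le\delta_0 .$$

**Corollary 3.2.** *Fix $\rho\in(0,1)$, let the budget be $e^{\gamma d}$ with $\gamma>0$, and let $d$ be large.*

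*(i) If $\rho<1-e^{2\gamma}/L^2$, then $\mathbb D_\rho\ge e^{\Omega(d)}$.*

*(ii) If $\gamma\ge\ln L$, then $\mathbb D_\rho$ is bounded independently of $d$.*

*(iii) If $\gamma=\ln(3L)$, then $\mathbb D_\rho=O(L^2\ln(3L)/\rho)$.*

Finding a candidate that is close to the truth on average would not be enough: converting this to closeness at a prescribed time would lose another factor of $L$. The next lemma lets the filter recognize the times at which its estimate can be trusted.

**Lemma 3.3.** *Fix $\gamma,D>0$, $\delta\in(0,1]$, and a block of $T$ consecutive times. Let $S$ be a set of at most $e^{\gamma d}$ sequences $(z_k)$, chosen independently of the noise in the block. Suppose that one of them satisfies $|z_k-a_k|\le D$ throughout the block. Then there is an online procedure that, with probability $1-e^{-\Omega(d)}$, abstains at most $4\gamma/\delta^2$ times and at all other times outputs an estimate with*
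$$|\hat a_k-a_k|\le\sqrt{\Phi(D^2)}+3\delta .$$

*Proof.* At time $k$, delete from $S$ every sequence with $|y_k-z_k|^2>1+D^2+\delta^2$. Abstain if $S$ is now empty or has just shrunk by a factor greater than $e^{\delta^2d/4}$. Otherwise pick a uniformly random survivor $z$ and output
$$\hat a_k=qz_k+(1-q)y_k,\qquad q=1/(1+D^2).$$

With probability $1-e^{-\Omega(d)}$, the good sequence is never deleted and $\big||\nu_k|^2-1\big|\le\delta^2$ throughout the block. Then $S$ stays nonempty, so there are at most $4\gamma/\delta^2$ abstentions.

Condition on everything before time $k$. For a current candidate $z$, put $v=z_k-a_k$. Call $z$ *misleading* if the projection of $\nu_k$ on $\mathbb Rv$ has norm greater than $\delta$. This happens with probability at most $2e^{-\delta^2d/2}$. When we do not abstain, a fraction at least $e^{-\delta^2d/4}$ of the candidates survives. So the probability that we pick a misleading candidate is at most $2e^{-\delta^2d/4}$.

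A survivor that is not misleading satisfies
$$|v|^2-2\delta|v|+1-\delta^2\le|y_k-z_k|^2\le1+D^2+\delta^2,$$
and hence $|v|\le D+3\delta$. The error is $qv+(1-q)\nu_k$. Its component along $v$ has norm at most $qD+(1+2q)\delta$, and its orthogonal component has norm at most $(1-q)(1+\delta)$. By the triangle inequality in the plane, its norm is at most
$$\sqrt{q^2D^2+(1-q)^2}+\delta\sqrt{(1+2q)^2+(1-q)^2}\le\sqrt{\Phi(D^2)}+3\delta.\qquad\square$$

*Proof of Theorem 3.1. Upper bound.* Fix $\beta\in(e^{-\gamma},1)$. By a theorem of Rogers [18], a ball of radius $r$ in $\mathbb R^d$ can be covered by $O(d^{5/2}\beta^{-d})$ balls of radius $\beta r$.

The filter maintains an *anchor*, which is an estimate of some past state together with a bound $r$ on its distance from that state. The first anchor is $y_t$ with $r=2$, and it is valid with probability $1-e^{-\Omega(d)}$. The remaining times are cut into blocks of length $T>4\gamma/\delta^2$, with $\delta$ chosen below. In each block, the filter does the following.

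1) It covers the ball of radius $r$ around the anchor by balls of radius $\beta r$.
2) It runs the model from every center to the end of the block. By stability, one of these trajectories stays within $D=L\beta r$ of the true one.
3) It applies Lemma 3.3 to the trajectories, and takes the last estimate produced as the new anchor.

The trajectories are independent of the noise in the block, as the lemma requires. The number of queries is $O(t^2d^{5/2}\beta^{-d})$, which is below $e^{\gamma d}$ for large $d$.

The estimates in a block are accurate to $h(r)+3\delta$, where $h(r)=\sqrt{\Phi(L^2\beta^2r^2)}$. For $r>0$, we have $h(r)<r$ exactly when $r^2>1-(L\beta)^{-2}$. Fix $\rho$ with
$$\big(1-(L\beta)^{-2}\big)_+<\rho<1 .$$
By compactness, there is $\delta>0$ such that $h(r)+3\delta\le r-\delta$ on $[\sqrt\rho,2]$. After each block we may thus replace $r$ by $\max\{\sqrt\rho,r-\delta\}$. After $\lceil2/\delta\rceil$ blocks, every estimate produced has squared error at most $\rho$.

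At abstentions, and at times outside complete blocks, the filter outputs $y_k$. Finally, it projects each output onto the ball of radius 2 around $y_k$. This cannot increase the error when $|\nu_k|\le2$, and it always bounds the error by $2+|\nu_k|$. The failure events therefore contribute $o(1)$ as $d\to\infty$, and the average error is at most
$$\rho+O\Big(\frac{\gamma}{\delta^2T}+\frac{T}{\delta t}\Big)+o(1).$$
It remains to choose $\beta$ close to $e^{-\gamma}$ and $\rho$ close to its lower limit, then $T$ large, and then $t$ large.

*Lower bound.* We may assume that $e^\gamma<L$. Choose $r>0$ with $e^{2\gamma}(1+r^2)<L^2$. Take the lineage (8) with $r_k=r$, $\sin\theta_k=1/L$, independent uniform $u_k$, and $\psi_k=\psi_{u_k,\theta_k}$. By Lemma 2.2, the true run coincides with the blank run with probability $1-te^{-\Omega(d)}$.

Now apply Lemma 2.2 to each single output of the blank run, with exponent $0$ and any angle $\theta'$ such that $\sqrt{1+r^2}\sin\theta'<1$. With probability $1-(t+1)e^{-\Omega(d)}$, all the squared errors are at least $r^2\sin^2\theta'$. This can be made arbitrarily close to
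$$\Phi(L^2e^{-2\gamma}-1)=1-e^{2\gamma}/L^2.\qquad\square$$

*Proof of Corollary 3.2.* The lower bound above does not use the order in which the records are read. It holds at time $0$ for all $t\le e^{cd}$, with $c$ small, which gives (i).

For (ii), the anchor radius $r$ can be made as small as we wish in a number of steps independent of $d$. Run the model from the last anchor to time $0$ and project as before. The mean squared error is at most $L^2r^2+o(1)$.

For (iii), take $\beta=1/(2L)$. In a block with anchor radius $r$, use $\delta=r/12$ and $T=\lfloor4\gamma/\delta^2\rfloor+1$. Since $h(r)\le r/2$, the radius drops to $3r/4$. Stop once $L^2r^2\le\rho/2$. The block lengths grow geometrically and sum to $O(\gamma L^2/\rho)$. $\square$

## IV. EXPLICIT MODELS

The natural program for the maps of Section II would contain the vectors $u_k$ and so give away the answer. We now hide these vectors, with no loss in the Lipschitz constant or in the error bound.

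### A. The Model

A lineage is *explicit* if each $g_k$ is given by a program of size polynomial in $d$ that evaluates it at any rational point, to any requested number of bits, in polynomial time. A *polynomial search* is a family of polynomial-size circuits. It receives the text of the programs and the records, rounded to polynomially many bits. Rule (1) is such a search, up to a vanishing rounding error.

We assume that there are one-way functions secure against polynomial-size circuits. By [10], there are then *pseudorandom generators* of any polynomial stretch. These are polynomial-time maps whose output on a uniform seed cannot be distinguished from a uniform string by polynomial-size circuits, except with negligible advantage. Negligible means smaller than every inverse polynomial.

### B. Does Reading the Model Help?

**Theorem 4.1.** *Assume that one-way functions exist, and fix rational $L\ge1$, $\varepsilon\ge0$, and $\delta>0$. For any polynomially bounded $t=t(d)$, there is a random explicit $L$-stable lineage on which every polynomial search satisfies*
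$$|\hat a_0-a_0|^2\ge E_t-\delta$$
*with probability $1-o(1)$. The polynomial bounds on each program do not depend on $t$.*

Each state will encode a secret that generates the next state. A short list containing the secret can be computed from any point of the cone around the state. The noisy record, by contrast, reveals almost nothing about it.

We may assume that $E_t>\delta$, and we take the parameters of Lemma 2.4. Let $d=nb$ with $b=\lceil A\ln n\rceil$, for a large constant $A$. Other dimensions are reached by adding $o(d)$ zero coordinates, which the maps ignore, and decreasing $\delta$. Let $\mathbb F$ be a field of characteristic two with $n\le|\mathbb F|<2n$.

We build one code for each of the finitely many radii $r$. Put $C=\frac12\ln(1+r^2)$ and $\alpha=\frac18\ln(1/\eta)$, so that the angle $\theta$ attached to $r$ has $\sin\theta=e^{-C-8\alpha}$. Fix angles $\theta<\theta'<\theta''<\theta'''<\pi/2$ with $\sin\theta'''=e^{-C-4\alpha}$. Let $M$ be the least power of two that is at least $e^{(C+2\alpha)b}$. Note that $M$ is polynomial in $n$. The norm of $\mathbb R^b$ is normalized by $b$.

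**Lemma 4.2.** *If $A$ is large enough, there is a constant $\ell$ such that, for all large $n$, there are unit vectors $v(z,j)\in\mathbb R^b$, indexed by $z\in\mathbb F$ and $1\le j\le M$, with these properties:*

*(a) No nonzero vector is within angle $\theta''$ of more than $\ell$ of them.*

*(b) If $W_z$ is the density of $r\,v(z,j)+\mathcal N(0,\mathbb I)$ for uniform $j$, then $\int\min_zW_z\ge1-1/n$.*

*(c) Each is a positive multiple of an integer vector with $O(\log n)$-bit entries.*

*Proof.* Draw the vectors independently and uniformly. At the end we move each one by at most $n^{-3}$ to obtain (c).

For (a), take a net of the sphere with angular resolution $(\theta'''-\theta'')/2$ and size $e^{O(b)}$. By (6), the expected number of vectors within angle $\theta'''$ of a given net point is at most
$$2nM\sin^{b-1}\theta'''=O(ne^{-2\alpha b})\le e^{-\alpha b}.$$
By independence, there are $\ell$ or more with probability at most $e^{-\alpha b\ell}$. For a large constant $\ell$, a union bound over the net gives (a) with probability $1-o(1)$, with room left for the rounding.

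For (b), let $W=\mathbb E\,W_z$, which does not depend on $z$. Both $W_z$ and $W$ are mixtures of densities $p_a$ with $|a|=r$. Replace each $p_a$ by zero wherever it exceeds $e^{(C+\alpha)b}p$. By (5) in dimension $b$, this removes mass $e^{-\Omega(b)}$. The truncated $W_z(y)$ is an average of $M$ independent terms. Its mean is the truncated $W(y)$, and its variance is at most
$$e^{(C+\alpha)b}p(y)W(y)/M\le e^{-\alpha b}p(y)W(y).$$
Since $\int\sqrt{pW}\le1$, we find that, for large $A$,
$$\mathbb E\|W_z-W\|_1\le e^{-\Omega(b)}+e^{-\alpha b/2}\le n^{-4}.$$
By Markov's inequality, $\sum_z\|W_z-W\|_1\le n^{-2}$ with probability $1-o(1)$. Rounding adds $O(\sqrt b\,n^{-2})$ to this sum. Property (b) now follows from $\min_zW_z\ge W-\sum_z|W_z-W|$. $\square$

We use the same $A$ and $\ell$ for all radii. Let $\chi>0$ be the least value of $(\cos\theta-\cos\theta')^2$ among them, and put $h=\lfloor\chi^2n/(4\ell)\rfloor$. Fix distinct $\zeta_1,\dots,\zeta_n\in\mathbb F$.

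A *name* is a tuple $w=(f,j_1,\dots,j_n)$, where $f$ is a polynomial over $\mathbb F$ of degree less than $2h$ and $1\le j_i\le M$. Names correspond bijectively to the bit strings of a certain length. The *word* of $w$ is the unit vector
$$u(w)=\big(v(f(\zeta_1),j_1),\dots,v(f(\zeta_n),j_n)\big)\in\mathbb R^d .$$
The *secret* $s(w)$ consists of the top $h$ of the $2h$ coefficients of $f$. It has $\Lambda=h\log_2|\mathbb F|$ bits.

**Lemma 4.3.** *(a) Let $w$ be uniform and $y=ru(w)+\nu$. Then $(s(w),y)$ is within total variation $1/(h+1)!$ of $(s(w),y')$, where $y'$ is an independent copy of $y$.*

*(b) Given a rational $x$, one can compute in polynomial time a list that contains the polynomial of every name $w$ with $x\in K(u(w),\theta)$.*

*Proof.* (a) By Lemma 4.2(b), we can write $W_z=(1-\frac1n)W_*+\frac1nW_z'$ for probability densities $W_*$ and $W_z'$. Generate $y$ block by block from these mixtures, and let $I$ be the set of blocks that use the second component. Given $I$, the vector $y$ depends on $f$ only through the values $f(\zeta_i)$ with $i\in I$. If $|I|\le h$, the $h$ low coefficients of $f$ make these values uniform, whatever the secret. Finally,
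$$\mathbb P[\,|I|>h\,]\le\binom n{h+1}n^{-h-1}\le\frac1{(h+1)!}.$$

(b) Split $x$ into blocks $x_1,\dots,x_n$. For each $x_i\ne0$, scan the vectors $v(z,j)$ and collect pairs $(\zeta_i,z)$. We include the pair if some $v(z,j)$ is within angle $\theta'$ of $x_i$, and only if some $v(z,j)$ is within angle $\theta''$. The gap between these angles allows finite precision. By Lemma 4.2(a), at most $\ell n$ pairs are collected.

Suppose that $x\in K(u(w),\theta)$, and scale so that $|x|=1$. Let $J$ be the set of $i$ such that $x_i$ is nonzero and within angle $\theta'$ of the $i$th block of $u(w)$. By Cauchy–Schwarz,
$$\cos\theta<\langle x,u(w)\rangle\le\frac{\cos\theta'}n\sum_i|x_i|+\frac1n\sum_{i\in J}|x_i|\le\cos\theta'+\sqrt{|J|/n}.$$
So $f$ passes through at least $\chi n$ of the collected pairs.

Given $N$ distinct pairs in $\mathbb F^2$, the Guruswami–Sudan algorithm [8] lists in polynomial time all polynomials of degree at most $D$ that pass through more than $\sqrt{DN}$ of them. It applies here because $\sqrt{2h\cdot\ell n}\le\chi n/\sqrt2$. $\square$

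*Proof of Theorem 4.1. The lineage.* Let $G=(G',G'')$ be a pseudorandom generator with $\Lambda$-bit seeds. Here $G'$ has $2\Lambda$ output bits, and $G''$ is long enough to hold a name for any of the radii. Choose a uniform binary matrix $Z$ with $2\Lambda$ rows, and define
$$\mathrm{tag}(s)=G'(s)+Z\,G''(s)\pmod2 .$$
At time $k$ we use the code for $r_k$. Choose $w_t$ uniformly and independently of $Z$. Writing $s_k=s(w_k)$, let $w_{k-1}$ be the name read from the start of $G''(s_k)$. Put $u_k=u(w_k)$, $\tau_k=\mathrm{tag}(s_k)$, and
$$\psi_k=\max\big\{\psi_{u(w),\theta_k}\;:\;\mathrm{tag}(s(w))=\tau_k\big\}.$$
This function is 1-Lipschitz. The maximum includes $w_k$, and by (4) no term exceeds $|x|\sin\theta_k$ at $x$. Hence $\psi_k(\lambda u_k)=\lambda\sin\theta_k$, and Lemma 2.3 yields an $L$-stable lineage.

*The programs.* The program for $g_{k-1}$ stores only $Z$, $\tau_k$, and the fixed codes and constants. On input $x$, it computes the list of Lemma 4.3(b) and keeps the polynomials whose secret has tag $\tau_k$. No other polynomial contributes to $\psi_k(x)$. If none is kept, the output is $0$.

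Otherwise, for each polynomial kept, the program maximizes $\langle x,u(w)\rangle$ over $j_1,\dots,j_n$, one block at a time. By (4), $\psi_{u,\theta_k}(x)$ is nondecreasing in $\langle x,u\rangle$, so these maxima give $\psi_k(x)$ to any precision. The program then obtains $u_{k-1}$ from $G''(s)$, where $s$ is any secret kept, and outputs (8).

This is correct unless some $s$ has $\mathrm{tag}(s)=\tau_k$ but $G''(s)\ne G''(s_k)$. The matrix $Z$ is independent of $s_k$, so each $s$ has this defect with probability at most $2^{-2\Lambda}$. All the programs are therefore correct with probability at least $1-t2^{-\Lambda}$. The lineage in the theorem is conditioned on this event. Conditioning changes probabilities negligibly, so we ignore it below.

*Hardness.* Fix a polynomial search. Say that it *wins* if the list decoded from $\hat a_0$, in the code for $r_0$, contains a polynomial with secret $s_0$. If $|\hat a_0-a_0|<r_0\sin\theta_0$, then $\hat a_0\in K(u_0,\theta_0)$ and the search wins. By Lemma 2.4, it suffices to prove that winning has negligible probability.

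For $0\le j\le t$, define experiment $j$ as follows. For $k>j$, replace $(\tau_k,w_{k-1})$ by fresh uniform strings. For $k\le j$, compute them from $s_k$ as before. The program texts and the records are then assembled in the usual way. Experiment $t$ is the real one.

In experiment $0$, the name $w_0$ is uniform and affects the input of the search only through $y_0$. By Lemma 4.3(a), the search wins with probability at most
$$1/(h+1)!+\mathrm{poly}(n)\,2^{-\Lambda}.$$

In experiment $j\ge1$, the name $w_j$ is uniform and enters only through $y_j$ and $G(s_j)$. First replace $y_j$ by an independent copy. By Lemma 4.3(a), this changes the winning probability by at most $1/(h+1)!$. The uniform seed $s_j$ now enters only through $G(s_j)$, which we replace by a uniform string. The result is exactly experiment $j-1$.

The second replacement also has a negligible effect. Indeed, a polynomial-size circuit can simulate the rest of the experiment, up to negligible sampling error, and test for a win. The bound is uniform in $j$, because the circuit may have the worst $j$ built in. Summing over the polynomially many values of $j$ completes the proof. $\square$

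## V. PARTIAL OBSERVATIONS

When the records are indirect, the weights in (1) become matrices [3, Section V]. The resulting rule is again optimal for subexponential budgets.

### A. The Model

The state is now $x=(x_1,\dots,x_d)$, with each *site* $x_i$ in $\mathbb R^n$ for a fixed $n$. Matrices act site by site. The records are $y_k=Ha_k+\nu_k$, where $H$ is any fixed matrix with $n$ columns. The sites of the noise are independent $\mathcal N(0,B)$ vectors, with $B$ positive definite.

For positive definite $U$, write $|x|_U^2=\frac1d\sum_ix_i^\top Ux_i$. Fix positive definite $U,V$ and $P>0$. A lineage is *admissible* if $a_k=g_k(a_{k+1})$, $|a_t|_U^2\le P$, and every composition $G=g_i\circ\cdots\circ g_j$ satisfies
$$|G(x)-G(x')|_U\le|x-x'|_V .$$
Using two norms lets the maps expand observed directions while squeezing unobserved ones, much as in [19]. Define
$$\Sigma(S)=S-SH^\top(HSH^\top+B)^{-1}HS,$$
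$$\Psi(P)=\max\big\{\operatorname{tr}V\Sigma(S)\;:\;S\succeq0,\ \operatorname{tr}US\le P\big\}.$$
Let $F_t$ be the result of applying $\Psi$ to $P$ a total of $t+1$ times.

### B. Optimality of Matrix Weights

**Theorem 5.1.** *Suppose that $\Psi(P)\le P$, and fix $t$.*

*(i) There are matrices $M_k$, independent of the lineage and of $d$, such that the rule*
$$\hat a_t=M_ty_t,\qquad\hat a_k=(\mathbb I-M_kH)\,g_k(\hat a_{k+1})+M_ky_k$$
*satisfies $\mathbb E|\hat a_0-a_0|_V^2\le F_t$ on every admissible lineage.*

*(ii) For any $\delta>0$, there are $c>0$ and a random admissible lineage on which every search with budget $e^{cd}$ satisfies $|\hat a_0-a_0|_V^2\ge F_t-\delta$ with probability $1-o(1)$.*

*Proof.* (i) Let
$$J(M,S)=\operatorname{tr}V\big[(\mathbb I-MH)S(\mathbb I-MH)^\top+MBM^\top\big].$$
This function is convex and coercive in $M$, and it is affine and nondecreasing in $S$. Completing the square gives $\min_MJ(M,S)=\operatorname{tr}V\Sigma(S)$. By the minimax theorem, for each $P'>0$ there is one matrix $M$ such that $J(M,S)\le\Psi(P')$ whenever $S\succeq0$ and $\operatorname{tr}US\le P'$.

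Suppose that a forecast has error $e$ with $\mathbb E|e|_U^2\le P'$, and put $S=\frac1d\sum_i\mathbb E\,e_ie_i^\top$. The new noise is independent of $e$, so the update with weight $M$ has mean squared $V$-error $J(M,S)\le\Psi(P')$. The next forecast then has mean squared $U$-error at most $\Psi(P')$. The claim follows by induction, starting from the forecast $0$ at time $t$.

(ii) The formula $\min_MJ$ shows that $\operatorname{tr}V\Sigma(S)$ is concave and nondecreasing in $S$, and it is positive for $S\succ0$. Hence $\Psi$ is positive, nondecreasing, concave, and continuous on $(0,\infty)$. The maximum defining $\Psi(P)$ is attained with $\operatorname{tr}US=P$.

Fix $\kappa\in(0,1)$. Put $Q_t=\kappa P$ and $Q_k=\kappa\min\{\Psi(Q_{k+1}),Q_{k+1}\}$. Let $S_k$ attain $\Psi(Q_k)$, with $\operatorname{tr}US_k=Q_k$. Draw all sites of all states independently, those of $a_k$ from $\mathcal N(0,S_k)$. Since $\Sigma(S)\preceq S$, the law of large numbers gives, with probability $1-o(1)$,
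$$0<|a_0|_U^2\le\cdots\le|a_t|_U^2\le P,\qquad |a_k|_U^2<\sqrt\kappa\,\Psi(Q_{k+1})<|a_{k+1}|_V^2 . \tag{9}$$

On this event, let $\psi_{k+1}$ be the function (4) in the geometry of $V$. Its axis is $a_{k+1}$, and the sine of its angle is $|a_k|_U/|a_{k+1}|_V$. Put $g_k(x)=\psi_{k+1}(x)\,a_k/|a_k|_U$. Then $g_k(\lambda a_{k+1})=\lambda a_k$ for $\lambda\ge0$, and
$$g_i\circ\cdots\circ g_k(x)=\psi_{k+1}(x)\,a_i/|a_k|_U .$$
By (9), the lineage is admissible. Moreover, $g_k(x)\ne0$ only if the squared $V$-distance from $a_{k+1}$ to the line $\mathbb Rx$ is less than $\sqrt\kappa\,\Psi(Q_{k+1})$.

We analyze the blank run before conditioning on (9). Given the records and the coins of the search, its queries and output are fixed. We can also write $a_k=\mu_k+e_k$, where $\mu_k$ is fixed and the sites of $e_k$ are independent $\mathcal N(0,\Sigma(S_k))$ vectors. For any fixed $x$,
$$\mathrm{dist}_V(a_k,\mathbb Rx)^2\ge|e_k|_V^2-|\Pi e_k|_V^2,$$
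where $\Pi$ is the $V$-orthogonal projection on the span of $x$ and $\mu_k$. The first term on the right concentrates exponentially around $\Psi(Q_k)$. The second is at most $O(1/d)$ times a chi-square variable with two degrees of freedom. So the left side falls below $\sqrt\kappa\,\Psi(Q_k)$ with probability $e^{-\Omega(d)}$.

Take $c$ small, apply a union bound over the queries and the output, and then condition on (9). With probability $1-o(1)$, the true run is the blank run and its squared error is at least $\sqrt\kappa\,\Psi(Q_0)$. Since $\Psi(P)\le P$, the iterates of $\Psi$ from $P$ are nonincreasing. The bound therefore tends to $F_t$ as $\kappa\to1$. $\square$

## VI. CONCLUSIONS

A genealogical search can be infeasible for purely computational reasons. For an exact $L$-stable model, a history of length independent of the dimension determines the present to any fixed accuracy. Yet efficient searches stop at the error $1-L^{-2}$, which rule (1) already approaches, and every further gain has a known exponential price. In the setting of Section II, any better dimension-free guarantee for an ensemble, variational, or learned filter must therefore rest on more than stability.

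Two questions remain open. The first is the exact error at a prescribed time, rather than on average, when $0<\gamma<\ln L$. The second is the corresponding tradeoff when the oldest state is drawn from a Gaussian prior independent of the model.
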